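# Sharp Student Bounds for the Null Solution of Bilevel Hyperparameter Optimization for SVC with Logistic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilevel model of Wang and Li for tuning support vector classification (SVC) with logistic loss has a boundary point, $C=0$, at which nothing is learned. This point is the correct answer when the labels are pure noise, and we ask how often $T$-fold cross-validation makes it a minimizer. Let $p_T$ be the probability that a Student variable with $T-1$ degrees of freedom lies in $[-1,1]$. For arbitrary features in any dimension, the boundary point is a strict local minimizer with probability between $1-p_T$ and $p_T$, up to an error that vanishes with the largest influence of one sample. Both constants are optimal, and $p_3=1/\sqrt3$. The proof rests on a sharp inequality for Gaussian quadratic forms with $T$ zero diagonal blocks. We also show that the local minimizer can be spurious almost every time it occurs. For large samples from a fixed distribution, however, the boundary point is globally optimal with probability at least an absolute constant.

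**Keywords.** Support vector classification, Bilevel optimization, Logistic loss, Cross-validation, Gaussian quadratic form, Student distribution

## 1. Introduction

Choosing the hyperparameter $C$ of SVC by cross-validation is a bilevel problem. Bennett et al. [2] developed this point of view, and Li et al. [12] analyzed the hinge-loss model. Wang and Li [18] use the logistic loss on both levels and obtain a smooth nonlinear program (NLP) whose only inequality is $C\ge0$. Their sufficient condition for a strict local minimizer [18, Theorem 3.5] has three cases. In the third, $C^*=0$ and the multiplier of the bound is positive. This is the only case that needs no curvature assumption, and it occurs on none of their twenty data sets.

If the labels carry no information, every nonzero prediction increases the expected logistic loss, so $C=0$ is the best choice. How often, then, does the third case occur on pure noise, and how much can the features change the answer?

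Related probabilities have been studied in statistics. Zhang [19] and Lei [11] discuss the nonvanishing probability that cross-validation selects too large a model from a finite list. Crainiceanu and Ruppert [4] study the probability that a likelihood estimate of a variance component is zero, where the boundary condition is also the sign of a quadratic form. Stephenson et al. [15] show that the cross-validation loss of ridge regression can have several local minima.

Our question leads to the sign of an indefinite quadratic form with mean zero. Ben-Tal et al. [3] asked for a universal lower bound on the probability that such a form in random signs is nonpositive. He et al. [8] proved one, together with the bound $0.03$ for Gaussian variables. Veraar [17] obtained $0.031$ for signs, and Dvořák and Klein [5] obtained $0.035$. The closest sharp results are those of Székely and Bakirov [16] on semidefinite Gaussian forms, and of Bakirov and Székely [1] on upper tails of the scalar $t$-statistic under unequal variances.

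Throughout the paper,
$$q:=T-1\ge 1,\qquad p_T:=\mathbb P(|\mathsf t_q|\le1),$$
where $\mathsf t_q$ is a Student variable with $q$ degrees of freedom. We make three contributions. Firstly, we prove that a nonzero Gaussian quadratic form with $T$ zero diagonal blocks is positive with probability in $[1-p_T,p_T]$, and we determine the cases of equality. Secondly, we deduce the optimal range for the probability that $C=0$ is a local minimizer when no sample dominates. For the three folds used in [18], the range is approximately $[0.423,0.577]$. No bound that ignores $T$ can do better than approximately $[0.317,0.683]$. Thirdly, we show that global optimality has no positive lower bound over all designs, but has one for large samples from a fixed distribution.

Sect. 2 recalls the model and computes the multiplier. Sect. 3 proves the Gaussian inequality. Sects. 4 and 5 treat local and global optimality. Sect. 6 lists numerical values, and Sect. 7 concludes.

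**Notations.** We write $[k]:=\{1,\dots,k\}$, $\mathrm i$ for the imaginary unit, $e_k$ for a coordinate vector, and $Z$ for a standard Gaussian vector. Functions act on symmetric matrices through their eigenvalues. A real symmetric matrix is *$T$-partite* if its indices can be partitioned into $T$ classes such that the $T$ diagonal blocks vanish. A *design* is a list of feature vectors with a partition into folds.

## 2. The Bilevel Model and Its Null Point

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in[m]$, be divided into folds $I_1,\dots,I_T$ of size $m_1$. Put $a_i:=y_ix_i$ and $\ell(u):=\log(1+e^{-u})$. The model of [18] is
$$
\min_{C\ge0}\ E(C):=\frac1m\sum_{j=1}^T\sum_{i\in I_j}\ell\big(a_i^\top w^{(j)}(C)\big),\qquad
w^{(j)}(C):=\arg\min_w\Big\{\frac12\|w\|^2+C\sum_{i\notin I_j}\ell(a_i^\top w)\Big\}.
$$
The NLP is obtained by replacing the lower-level problems with the constraints
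$$
w^{(j)}+C\sum_{i\notin I_j}\ell'(a_i^\top w^{(j)})\,a_i=\mathbf 0,\qquad j\in[T].\tag{1}
$$
By strong convexity and the implicit function theorem, its feasible set is the graph of a smooth function of $C$. Its local and global minimizers therefore correspond to those of $E$. We call $v_0:=(0,\mathbf 0)$ the *null point*. Its objective value is $\log2$.

Let $s_j:=\sum_{i\in I_j}a_i$. Define $K\in\mathbb R^{m\times m}$ by $K_{ii'}:=x_i^\top x_{i'}$ if $i$ and $i'$ lie in different folds, and $K_{ii'}:=0$ otherwise.

**Proposition 2.1.** *At $v_0$, the stationarity equations determine the multiplier of $C\ge0$ as*
$$
\lambda_0=E'(0)=-\frac1{4m}\sum_{j\ne l}s_j^\top s_l=-\frac1{4m}\,y^\top Ky.\tag{2}
$$
*Hence $v_0$ is a strict local minimizer if $\lambda_0>0$, and is not a local minimizer if $\lambda_0<0$.*

*Proof.* Attach multipliers $\mu^{(j)}$ to (1). Since $\ell'(0)=-\frac12$, stationarity in $w^{(j)}$ gives $\mu^{(j)}=s_j/(2m)$. Stationarity in $C$ then gives $\lambda_0=-\frac12\sum_{j\ne l}\mu^{(j)\top}s_l$. Differentiating (1) at $C=0$ gives $dw^{(j)}/dC=\frac12\sum_{l\ne j}s_l$, so $E'(0)$ has the same value. ∎

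The matrix $K$ is $T$-partite. Conversely, every symmetric matrix with these zero blocks arises from some design, because adding a large multiple of the identity makes it a Gram matrix.

## 3. Gaussian Quadratic Forms with Zero Diagonal Blocks

In this section, we write $\mathbb P(Z^\top KZ>0)$ as the average of an angle. We then minimize that angle pointwise over all $T$-partite matrices.

### 3.1. An angle formula

Let $K\neq0$ be any real symmetric matrix of trace zero, with nonzero eigenvalues $\nu_k$. Using principal logarithms, define
$$\Lambda_K(z):=\sum_k\log(1-\nu_kz).$$
This function is holomorphic in the upper half-plane and near $0$. Moving the inversion integral to a path of steepest descent, as we do next, is a classical numerical device; see Rice [14].

**Lemma 3.1.** *For each $t>0$, the equation $\Lambda_K(z)=t$ has exactly one solution $z_K(t)$ with $\operatorname{Im}z>0$. The angle $\theta_K(t):=\arg z_K(t)\in(0,\pi)$ is smooth, tends to $\pi/2$ as $t\to0$, and satisfies*
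$$
\mathbb P(Z^\top KZ>0)=\frac1{2\pi}\int_0^\infty e^{-t/2}\,\theta_K(t)\,dt.\tag{3}
$$

*Proof.* In the upper half-plane, $\Lambda_K'(z)=\sum_k(z-1/\nu_k)^{-1}$ has negative imaginary part. Let $N_+,N_-\ge1$ count the positive and negative eigenvalues. For fixed $h>0$, the function $x\mapsto\operatorname{Im}\Lambda_K(x+\mathrm ih)$ decreases strictly from $\pi N_-$ to $-\pi N_+$. It has a unique zero $x(h)$, which is smooth in $h$.

The real function $t(h):=\Lambda_K(x(h)+\mathrm ih)$ satisfies $t'(h)/\Lambda_K'=x'(h)+\mathrm i$. Taking imaginary parts gives $t'(h)>0$. Also $t(h)\to\infty$ as $h\to\infty$, since $|1-\nu_kz|\ge|\nu_k|h$.

Near the origin,
$$\Lambda_K(z)=-\tfrac12z^2\operatorname{tr}K^2+O(|z|^3).$$
For a small fixed $\varepsilon>0$, the quantity $\operatorname{Im}\Lambda_K(\pm\varepsilon+\mathrm ih)=h\Lambda_K'(\pm\varepsilon)+o(h)$ therefore has sign $\mp$ as $h\to0$. Hence $x(h)\to0$ and $t(h)\to0$. Thus $t(h)$ increases from $0$ to $\infty$, and the expansion forces $\arg(x(h)+\mathrm ih)\to\pi/2$.

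Put $M(z):=e^{-\Lambda_K(z)/2}$. The characteristic function of $Z^\top KZ/2$ is $M(\mathrm iu)$, and this variable has no atoms. The inversion formula [6] gives
$$
\mathbb P(Z^\top KZ>0)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}M(\mathrm iu)\,\frac{du}u.
$$
Apply Cauchy's theorem to $M(z)/z$, joining the imaginary axis to the curve $z_K$ by a small and a large arc centered at $0$. The contribution of the small arc tends to zero because its angle does. That of the large arc tends to zero because $M\to0$ uniformly. On the curve, $M=e^{-t/2}$ and $\operatorname{Im}(dz/z)=d\theta_K$. The last integral therefore equals $\int_0^\infty e^{-t/2}d\theta_K(t)$, and integration by parts gives (3). ∎

### 3.2. A trace minimization problem

Assume $q\ge2$ and fix $\theta\in(0,\pi)$. For real $x$, define
$$
\Delta(x):=1-2x\cos\theta+x^2,\qquad
\varphi(x):=\int_0^x\frac{\sin\theta}{\Delta(s)}\,ds,\qquad
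D(x):=\int_0^x\frac{s}{\Delta(s)}\,ds.
$$
The function $\varphi$ is strictly increasing. The function $D$ is positive away from $0$ and tends to infinity as $|x|\to\infty$. Differentiation shows that $\log(1-xe^{\mathrm i\theta})=D(x)-(\cot\theta+\mathrm i)\varphi(x)$. Consequently, for $r,t>0$,
$$
z_K(t)=re^{\mathrm i\theta}\iff\operatorname{tr}\varphi(rK)=0\ \text{ and }\ \operatorname{tr}D(rK)=t.\tag{4}
$$

Set $G(b):=\varphi(b)+q\varphi(-b/q)$. For $b>0$, the derivative $G'(b)$ has the sign of
$$\Delta(-b/q)-\Delta(b)=b\,(1+1/q)\,\big(2\cos\theta-b(1-1/q)\big).$$
Since $G(0)=0$, we obtain two facts.

- **(G1)** If $\theta\ge\pi/2$, then $G<0$ on $(0,\infty)$.
- **(G2)** If $\theta<\pi/2$, then $G(b)>0$ for small $b>0$, and $G$ has at most one positive zero.

**Lemma 3.2.** *Let $\theta<\pi/2$, and let $K\ne0$ be $T$-partite with $\operatorname{tr}\varphi(K)\le0$. Then $G$ has a positive zero $b_*$, and*
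$$
\operatorname{tr}D(K)\ge D(b_*)+qD(-b_*/q).\tag{5}
$$
*If equality holds, the nonzero eigenvalues of $K$ are $b_*$, once, and $-b_*/q$, $q$ times.*

*Proof.* Let $\Pi_1,\dots,\Pi_T$ be the coordinate projections onto the classes. Let $\mathcal P$ be the space of symmetric matrices $H$ with $\Pi_jH\Pi_j=0$ for all $j$. Consider
$$
\min\ \operatorname{tr}D(H)\qquad\text{s.t.}\quad H\in\mathcal P\setminus\{0\},\quad\operatorname{tr}\varphi(H)\le0.\tag{6}
$$

*Step 1. A minimizer exists.* Matrices in $\mathcal P$ have trace zero, so
$$\operatorname{tr}\varphi(H)=\sin\theta\cos\theta\,\operatorname{tr}H^2+O(\|H\|^3).$$
This is positive for small $H\neq0$. The feasible set is therefore closed. It contains $K$, and the objective is coercive. Let $H$ be a minimizer.

*Step 2. Reduction to two eigenvalues.* The gradient of $\operatorname{tr}f(H)$ is $f'(H)$. By the Fritz John conditions, there is $(c_0,c_1)\ne(0,0)$ such that
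$$R:=c_0D'(H)+c_1\varphi'(H)=(c_0H+c_1\sin\theta\,I)\,\Delta(H)^{-1}$$
is orthogonal to $\mathcal P$. This means that $R$ is block diagonal. Thus $R$ commutes with every $\Pi_j$ as well as with $H$, and each eigenspace $W$ of $R$ is invariant under all these matrices. In particular, $W=\bigoplus_j\Pi_jW$ and $\operatorname{tr}(H|_W)=0$.

If $R=\gamma I$ on $W$, the eigenvalues of $H|_W$ solve $c_0x+c_1\sin\theta=\gamma\Delta(x)$. This is a nontrivial equation of degree at most two, so $H|_W$ has at most two distinct eigenvalues.

The numbers $\operatorname{tr}\varphi(H|_W)$ have a nonpositive sum, and zero restrictions contribute nothing to it. We can therefore choose $W$ with $H|_W\ne0$ and $\operatorname{tr}\varphi(H|_W)\le0$. Since its trace is zero, $H|_W$ has an eigenvalue $b>0$ of some multiplicity $N\ge1$ and an eigenvalue $-b/d<0$ of multiplicity $dN$. Hence
$$
\varphi(b)+d\varphi(-b/d)\le0,\qquad
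\operatorname{tr}D(H)\ge N\big(D(b)+dD(-b/d)\big).\tag{7}
$$

*Step 3. The bound $d\le q$.* This is Hoffman's eigenvalue inequality [9], and we include its proof. The formula $\|v\|_*^2:=v^\top(H+(b/d)I)v$ defines a seminorm on $W$. For a unit vector $v\in W$ with $Hv=bv$,
$$
b+\frac bd=\|v\|_*^2\le T\sum_j\|\Pi_jv\|_*^2=T\,\frac bd .
$$

*Step 4. Comparison with $d=q$.* Since $\Delta$ decreases on $(-\infty,0]$, the function $\varphi$ is convex there. Thus $q\varphi(-b/q)\le d\varphi(-b/d)$, and (7) gives $G(b)\le0$. By (G2), the zero $b_*$ exists and $b_*\le b$. In particular, $D(b)\ge D(b_*)$.

Put $u:=\varphi(-b/d)<0$. By (7),
$$du\le-\varphi(b)\le-\varphi(b_*)=q\varphi(-b_*/q).$$
The function $\Psi:=D\circ\varphi^{-1}$ has derivative $\varphi^{-1}/\sin\theta$. It is therefore strictly convex, vanishes at $0$, and decreases on negative arguments. It follows that
$$
dD(-b/d)=d\,\Psi(u)\ge q\,\Psi(du/q)\ge qD(-b_*/q).
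$$
Together with (7) and $\operatorname{tr}D(K)\ge\operatorname{tr}D(H)$, this proves (5).

If equality holds, then $K$ solves (6) and we may take $H=K$. Equality in the steps above forces $K|_{W^\perp}=0$, $N=1$ and $b=b_*$. Strict convexity of $\Psi$ forces $d=q$. ∎

### 3.3. The sharp inequality

**Theorem 3.3.** *For every $T\ge2$ and every nonzero $T$-partite matrix $K$,*
$$
1-p_T\le\mathbb P(Z^\top KZ>0)\le p_T .
$$
*For $T\ge3$, the lower bound is attained exactly when the nonzero spectrum of $K$ is a positive multiple of $(q,-1,\dots,-1)$, with $q$ entries $-1$. The upper bound is attained exactly for negative multiples.*

*Proof.* If $T=2$, changing the sign of one class of coordinates changes the sign of the form. The probability is then $1/2=p_2$.

Let $T\ge3$, and let $K_0:=\operatorname{Diag}(1,-1/q,\dots,-1/q)$ have order $T$. By the definition of the Student distribution, $\mathbb P(Z^\top K_0Z>0)=1-p_T$. Since $\operatorname{tr}\varphi(rK_0)=G(r)$, (4) and (G1) give $\theta_{K_0}<\pi/2$. By (4) and (G2), $\theta_{K_0}$ is injective. It is continuous and starts at $\pi/2$, so it is strictly decreasing.

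We claim that $\theta_K(t)\ge\theta_{K_0}(t)$ for every $t>0$. We may assume that $\theta:=\theta_K(t)<\pi/2$. By (4), Lemma 3.2 applies to $|z_K(t)|K$ and gives
$$t\ge t_*:=D(b_*)+qD(-b_*/q)>0.$$
By (4) again, $z_{K_0}(t_*)=b_*e^{\mathrm i\theta}$. Hence $\theta=\theta_{K_0}(t_*)\ge\theta_{K_0}(t)$, as claimed.

The lower bound now follows from (3). If it is attained, the two continuous angles coincide. Then $t=t_*$, and Lemma 3.2 gives the spectrum. The converse is immediate. Applying the result to $-K$ gives the assertions about the upper bound. ∎

## 4. Local Optimality of the Null Point

In this section the design is fixed, and the labels are independent uniform signs. For $K\ne0$, the largest influence of one sample is measured by
$$
\omega:=\max_i\frac{\sum_{i'}K_{ii'}^2}{\|K\|_F^2}.
$$

We use the invariance principle of Mossel et al. [13, Theorem 2.1] in the following form. Let $Q(y)=\sum_{i<i'}c_{ii'}y_iy_{i'}$ with $\sum c_{ii'}^2=1$. Suppose that the squared coefficients involving any one variable sum to at most $\tau$. Then the distribution functions of $Q(y)$ and $Q(Z)$ differ by at most an absolute constant times $\tau^{1/16}$.

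**Theorem 4.1.** *There is an absolute constant $L$ such that, for all $T\ge2$, $m_1$ and $n$, and every design with $K\ne0$,*
$$
1-p_T-L\omega^{1/16}\le\mathbb P(\lambda_0>0)\le\mathbb P(v_0\text{ is a local minimizer})\le\mathbb P(\lambda_0\ge0)\le p_T+L\omega^{1/16}.
$$
*Both constants are optimal. As $m_1\to\infty$, the three probabilities tend to $p_T$ for the constant design $x_i=1$, and to $1-p_T$ for the regular simplex $x_i=e_i-\mathbf 1/m$. Both designs have $\omega=1/m$.*

*Proof.* The middle inequalities follow from Proposition 2.1. After normalization, $y^\top Ky$ satisfies the hypothesis of the invariance principle with $\tau=2\omega$. A uniform bound on distribution functions also bounds their left limits, and $Z^\top KZ$ has no atoms. By (2), both $\mathbb P(\lambda_0>0)$ and $\mathbb P(\lambda_0\ge0)$ are therefore within $L\omega^{1/16}$ of $\mathbb P(Z^\top KZ<0)$. Now apply Theorem 3.3.

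For the constant design, all entries of $K$ outside the diagonal blocks equal $1$. Its nonzero spectrum is $m_1(q,-1,\dots,-1)$. For the simplex, this matrix is multiplied by $-1/m$. These spectra attain the two bounds of Theorem 3.3. ∎

The influence term cannot be removed. For three or four folds, the exact bounds over all designs are elementary.

**Proposition 4.2.** *If $T\in\{3,4\}$, every design satisfies $\mathbb P(\lambda_0\ge0)\ge\frac14$ and $\mathbb P(\lambda_0>0)\le\frac34$. Both bounds are attained.*

*Proof.* Take a Hadamard matrix $(h_{rj})$ of order four. For each $r$, multiplying the labels of fold $j$ by $h_{rj}$ preserves their joint distribution. By (2) and orthogonality of the columns, the four resulting values of $\lambda_0$ sum to zero. At least one is nonnegative and at least one is nonpositive, which gives the bounds.

For equality, place one nonzero feature vector in each of three folds and let all others vanish. Three equal vectors give $\mathbb P(\lambda_0>0)=3/4$. Three planar unit vectors at angles of $120^\circ$ give $\mathbb P(\lambda_0\ge0)=1/4$. ∎

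## 5. Global Optimality of the Null Point

In this section, we examine whether the local minimizer of Theorem 4.1 solves the bilevel problem.

### 5.1. Designs with a spurious minimizer

**Proposition 5.1.** *For every $T\ge2$ and $\varepsilon>0$, there is a design with $\omega\le\varepsilon$ such that, under independent uniform labels,*
$$\mathbb P(\lambda_0>0)\ge p_T-\varepsilon,\qquad\mathbb P(v_0\text{ is a global minimizer})\le\varepsilon.$$

*Proof.* Use $k$ groups of samples, each with $N$ samples in every fold. Let $Y_{rj}$ be the sum of the labels of group $r$ in fold $j$, and put $Q_r:=\sum_{j\ne l}Y_{rj}Y_{rl}$. The $Q_r$ are independent and identically distributed. By Theorem 4.1, $\mathbb P(Q_r<0)$ and $\mathbb P(Q_r\le0)$ tend to $p_T<1$ as $N\to\infty$. Fix $k$ and $N\ge1/\varepsilon$ such that
$$\mathbb P(Q_1<0)\ge p_T-\varepsilon,\qquad\mathbb P(Q_1\le0)^k\le\varepsilon.$$

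For small $\eta>0$, put $\delta_r:=\eta^{k+1-r}$. Give sample $i$ of group $r$ the feature vector
$$x_i:=\eta^r\big(\sqrt{\delta_r}\,e_r+e_{k+i}\big)\in\mathbb R^{k+m}.$$
Rows of $K$ in the same group have equal norms, so $\omega\le1/N$. Moreover, $y^\top Ky=\eta^{k+1}\sum_r\eta^rQ_r$. There are finitely many label vectors, so for small $\eta$ the inequality $Q_1<0$ implies $\lambda_0>0$.

The groups are orthogonal, so each lower-level problem splits by groups. In group $r$, remove the factor $\eta^r$ from the features and replace $C$ by $c:=C\eta^{2r}$. This does not change the margins. By (1), the solution is $w=\sum_i\alpha_iy_i(\sqrt{\delta_r}e_r+e_{k+i})$, summed over the $qN$ training samples, where
$$
\alpha_i=\frac{c}{1+\exp(\alpha_i+\delta_ry_i\beta)},\qquad\beta:=\sum_i\alpha_iy_i .
$$
A validation sample with label $y$ has margin $\delta_ry\beta$.

We have $0<\alpha_i\le\min\{c,\|w\|\}$. Comparing the lower-level objective at $w$ and at $\log(1+c)\sum_iy_ie_{k+i}$ gives $\|w\|^2\le qN(\log^2(1+c)+2)$. As $\ell$ is 1-Lipschitz, the contribution of group $r$ to $m(E(C)-\log2)$ is
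$$O\big(\delta_r\min\{c,\,1+\log(1+c)\}\big),$$
with a constant independent of $\eta$.

Now take $C=\eta^{-2r}$ and let $\eta\to0$. A group $r'>r$ contributes $O(\delta_r\eta^{r'-r})$, and a group $r'<r$ contributes $O(\delta_r\eta^{r-r'}\log(1/\eta))$. In group $r$ we have $c=1$, and every $\alpha_i$ tends to the positive root $\alpha$ of $\alpha(1+e^\alpha)=1$. Thus
$$m\big(E(\eta^{-2r})-\log2\big)=-\tfrac12\alpha\,\delta_rQ_r+o(\delta_r).$$
For small $\eta$, global optimality of $v_0$ therefore requires $Q_r\le0$ for all $r$. This event has probability at most $\varepsilon$. ∎

### 5.2. Large samples from a fixed distribution

**Assumption 5.2.** The samples are independent copies of a fixed pair $(x,y)$ with $\mathbb E[yx]=\mathbf 0$, $\mathbb E\|x\|^4<\infty$ and $\Sigma:=\mathbb E[xx^\top]\ne0$. The folds are chosen independently of the data, $T$ is fixed, and $m_1\to\infty$.

The condition $\mathbb E[yx]=\mathbf 0$ says exactly that $w=\mathbf 0$ minimizes the population logistic loss. It includes pure noise.

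Restricting to the range of $\Sigma$ and rotating, we may assume $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n>0$. Let $A_k\sim\chi_1^2$ and $B_k\sim\chi_q^2/q$, $k\in[n]$, be independent. For $c>0$, define
$$
\rho_k(c):=\frac{c\sigma_k}{1+c\sigma_k},\qquad
\mathcal L(c):=\sum_{k=1}^n\Big[\rho_k(c)(B_k-A_k)+\frac{\rho_k(c)^2}2\Big(A_k+\frac{B_k}q\Big)\Big].\tag{8}
$$

**Lemma 5.3.** *Under Assumption 5.2, the probabilities that $v_0$ is a local minimizer and that it is the unique global minimizer converge, respectively, to*
$$
\pi_{\rm loc}:=\mathbb P\Big(\sum_k\sigma_k(B_k-A_k)>0\Big),\qquad
\pi_{\rm glob}:=\mathbb P\big(\mathcal L(c)>0\text{ for all }c>0\big).
$$

*Proof.* Put $\xi_j:=s_j/\sqrt{m_1}$, $\xi_{-j}:=\sum_{l\ne j}\xi_l$ and $\bar\xi:=\frac1T\sum_j\xi_j$. Define
$$\hat A_k:=\frac{T\bar\xi_k^2}{\sigma_k},\qquad\hat B_k:=\frac1{q\sigma_k}\sum_j(\xi_{jk}-\bar\xi_k)^2.$$
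By the central limit theorem, these converge jointly in distribution to $A_k,B_k$. Expanding the products gives
$$
\sum_j\xi_{jk}\xi_{-j,k}=q\sigma_k(\hat A_k-\hat B_k),\qquad
\sum_j\xi_{-j,k}^2=\sigma_k(q^2\hat A_k+q\hat B_k).\tag{9}
$$
By (2), $\lambda_0=\frac q{4T}\sum_k\sigma_k(\hat B_k-\hat A_k)$. Its limit has no atoms, which proves the first assertion.

Next, $\ell(u)=\log2-u/2+u^2/8+O(u^4)$ on the whole real line. Hence, uniformly for $u$ in a bounded subset of $\mathbb R^n$,
$$
\sum_{i\in I_j}\big(\ell(a_i^\top u/\sqrt{m_1})-\log2\big)=-\tfrac12\xi_j^\top u+\tfrac18u^\top\Sigma u+o_P(1)\|u\|^2.\tag{10}
$$
Write $C=4c/(qm_1)$ and $u_j(c):=\sqrt{m_1}\,w^{(j)}(C)$. The sum of (10) over the training folds is positive on a sufficiently large sphere, with probability as close to one as desired. By convexity it is then positive outside that sphere. It is nonpositive at $u_j(c)$ by lower-level optimality. Thus $\sup_c\|u_j(c)\|=O_P(1)$.

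Since $\ell'(u)=-\frac12+\frac12\tanh(u/2)$, equation (1) becomes
$$
\big(I+c\Sigma_j(c)\big)u_j(c)=\frac{2c}q\,\xi_{-j},\qquad
\Sigma_j(c):=\frac1{qm_1}\sum_{i\notin I_j}\frac{\tanh(a_i^\top w^{(j)}/2)}{a_i^\top w^{(j)}/2}\,a_ia_i^\top ,
$$
where the ratio is $1$ at zero. The inequality $|1-\tanh(s)/s|\le s^2/3$ gives $\sup_c\|\Sigma_j(c)-\Sigma\|=o_P(1)$. With $\gamma:=c/(1+c)$, it follows that, uniformly in $c>0$,
$$
\frac{u_j(c)}\gamma=\frac2q\big((1-\gamma)I+\gamma\Sigma\big)^{-1}\xi_{-j}+o_P(1).
$$
Substituting this into (10) and using (9), we obtain
$$\sup_{c>0}\ \frac1\gamma\,\big|m(E(C)-\log2)-\hat{\mathcal L}(c)\big|=o_P(1),$$
where $\hat{\mathcal L}$ is (8) with $\hat A_k,\hat B_k$ in place of $A_k,B_k$.

The ratios $\rho_k(c)/\gamma$ are bounded above and away from zero. Hence $\inf_c\mathcal L(c)/\gamma$ is a continuous function of the $A_k$ and $B_k$, and it is strictly increasing in $B_1$. It therefore has no atom at zero, and it is the limit in distribution of $\inf_c m(E(C)-\log2)/\gamma$. This proves the second assertion. ∎

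The next proof uses the monotonicity of the coefficients $\rho_k$ through summation by parts. This idea comes from the theory of ordered smoothers [10].

**Lemma 5.4.** *There is an absolute constant $c_*>0$ such that $\pi_{\rm glob}\ge c_*$ for all $T$, $n$ and $\Sigma$.*

*Proof.* Put $U_k:=B_k-A_k$, $S(c):=\sum_k\rho_k(c)U_k$ and $V(c):=\sum_k\rho_k(c)^2$. The function $V$ is continuous and increasing, $V(0)=0$, and
$$\mathcal L(c)\ge S(c)+\tfrac12\sum_k\rho_k(c)^2A_k.\tag{11}$$
The $U_k$ are centered, with variances in $[2,4]$ and uniformly bounded fourth moments. The same is then true of $X:=S(c)/\sqrt{V(c)}$. Hölder's inequality gives
$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\tfrac12(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}.$$
By the Paley–Zygmund inequality for $X_+$, there is an absolute $\delta\in(0,\frac12]$ such that
$$\mathbb P\big(S(c)>\delta\sqrt{V(c)}\big)\ge2\delta\qquad(c>0).\tag{12}$$

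Call a sequence *ordered* if $1\ge r_1\ge\dots\ge r_n\ge0$. Summation by parts and Kolmogorov's maximal inequality give, for fixed numbers $g_k$ and $x>0$,
$$\mathbb P\Big(\sup_{r\text{ ordered}}\Big|\sum_kr_kg_kU_k\Big|\ge x\Big)\le\frac4{x^2}\sum_kg_k^2.\tag{13}$$
For $0\le c_0<c_1$ and $c\in[c_0,c_1]$, the sequence
$$\frac{\rho_k(c)-\rho_k(c_0)}{\rho_k(c_1)-\rho_k(c_0)}=\frac{(c-c_0)(1+c_1\sigma_k)}{(c_1-c_0)(1+c\sigma_k)}$$
is ordered. Since $(\rho_k(c_1)-\rho_k(c_0))^2\le\rho_k(c_1)^2-\rho_k(c_0)^2$, we obtain
$$\mathbb P\Big(\sup_{c_0\le c\le c_1}|S(c)-S(c_0)|\ge x\Big)\le\frac{4\,(V(c_1)-V(c_0))}{x^2}.\tag{14}$$
This extends to $c_1=\infty$ by passing to the limit. Put $\varepsilon:=\delta^{3/2}/2$ and $\bar c:=\varepsilon/\sigma_1$. We consider three ranges of $c$.

*Case 1: $0<c\le\bar c$.* Here $(\bar c/c)\rho_k(c)=(1+\varepsilon r_k)\rho_k(\bar c)$, where
$$r_k=\frac{(\bar c-c)\sigma_k}{\varepsilon(1+c\sigma_k)}$$
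is ordered. By (12) and (13), $S>0$ on the whole range with probability at least $2\delta-4\varepsilon^2/\delta^2=\delta$.

*Case 2: $c\ge\bar c$ and $V(c)\le2^{10}$.* Since $V(\bar c)\ge\varepsilon^2/4$, this range is covered by an absolutely bounded number of intervals on which $V$ grows by a factor of at most $1+\varepsilon^2$. By (12) and (14), $S>0$ on any one of them with probability at least $\delta$.

*Case 3: $V(c)\ge2^{10}$.* Consider a nonempty interval $\{2^l\le V\le2^{l+1}\}$. By (14) with $c_0=0$, we have $|S|<2^{l-2}$ on it, except with probability $128\cdot2^{-l}$. At its left endpoint, $\sum_k\rho_k^2A_k$ has mean $2^l$ and variance at most $2^{l+1}$. This sum increases with $c$, so it exceeds $2^{l-1}$ on the whole interval, except with probability $8\cdot2^{-l}$. By (11), $\mathcal L>0$ on the entire range with probability at least $1-136\sum_{l\ge10}2^{-l}>\frac12$.

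We have covered $(0,\infty)$ by at most $N_0$ intervals, with $N_0$ absolute. On each of them, $\mathcal L>0$ with probability at least $\delta$. Since $0<\rho_k<1$, every $\mathcal L(c)$ is increasing in the independent variables $B_k$ and $-A_k$. Harris's inequality [7] states that increasing events in independent variables are positively correlated. Hence $\pi_{\rm glob}\ge\delta^{N_0}$. ∎

**Theorem 5.5.** *Under Assumption 5.2,*
$$\tfrac12\le\pi_{\rm loc}\le p_T,\qquad c_*\le\pi_{\rm glob}\le\pi_{\rm loc}.$$
*If $\sigma_1=\dots=\sigma_n$, both limits equal $\mathbb P(F_{n,qn}<1)$, where $F_{n,qn}$ has Fisher's $F$-distribution. In particular, the constant $\frac12$ is optimal, and both limits attain $p_T$.*

*Proof.* The variable $\sum_k\sigma_k(A_k-B_k)$ is a Gaussian quadratic form. For each $k$, it has the eigenvalue $\sigma_k$ once and $-\sigma_k/q$ with multiplicity $q$. This is the spectrum of the $T$-partite matrix $H:=q^{-1}(\mathbf 1_{T\times T}-I)\otimes\Sigma$. Theorem 3.3 gives $\pi_{\rm loc}\le p_T$, and $\pi_{\rm loc}=\frac12$ when $T=2$.

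For $T\ge3$, we have $\operatorname{tr}\varphi(rH)=\sum_kG(r\sigma_k)$. By (4) and (G1), $\theta_H<\pi/2$ everywhere, so (3) gives $\pi_{\rm loc}>\frac12$. The bounds on $\pi_{\rm glob}$ follow from Lemmas 5.3 and 5.4.

If the $\sigma_k$ are equal, so are the $\rho_k$. Up to a null set, (8) is then positive for all $c$ exactly when $\sum_kA_k<\sum_kB_k$. This event has probability $\mathbb P(F_{n,qn}<1)$, which equals $p_T$ for $n=1$ and tends to $\frac12$ as $n\to\infty$. ∎

## 6. Numerical Values

Table 1 gives the constants of Theorem 4.1, evaluated from the Student distribution.

**Table 1.** Optimal range for the probability that $C=0$ is a local minimizer, as $\omega\to0$.

| $T$ | 2 | 3 | 5 | 10 | $T\to\infty$ |
|---|---|---|---|---|---|
| $1-p_T$ | 0.500 | 0.423 | 0.374 | 0.343 | 0.317 |
| $p_T$ | 0.500 | 0.577 | 0.626 | 0.657 | 0.683 |

With three folds and no dominant sample, some $C>0$ has a smaller cross-validation error than $C=0$ for at least about 42% of pure-noise labelings. A positive value of $C^*$ is therefore weak evidence that the data contain a signal.

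## 7. Conclusion

We determined how often the boundary case of [18] occurs under pure noise. When no sample dominates, the optimal range for its probability is $[1-p_T,p_T]$, and the endpoints are approached by a regular simplex and by a constant feature. The main step was a pointwise comparison of steepest-descent angles, obtained from the optimality conditions of a trace minimization problem. The null point can almost always fail to be globally optimal for a general design. For a fixed distribution, its limiting probability of global optimality lies in $[c_*,p_T]$. We have not determined the best value of $c_*$, the best exponent of $\omega$, or the analogue of Proposition 4.2 for general $T$.
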